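# Distributed Learning: The Logarithmic Limit of Sharing by Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much $K$ bandit learners gain from communication when each decides what to share by ranking its estimates. Explore-based communication, which withholds the rewards of the top-ranked option, has been reported to perform as well as full communication. We prove that, when the best options are close, withholding any one rank reduces the effective group size from $K$ to at most order $\log K$. For every sampling rule, even a centralized one that knows the means, some contending option collects only $O(K+T\log K)$ shared rewards in $T$ steps, with probability close to one.

For UCB with explore-based communication and two Gaussian options, we find the exact asymptotic group regret. It is $(\pi^2/12+o(1))K/(\Delta\log K)$ for a small gap $\Delta$ and a long horizon, and about $0.31K\sqrt{T/\log K}$ in the worst case. This disproves the regret bound that has been stated for the protocol. A rule based on observation counts recovers the guarantee of full communication with $O(\log T)$ messages.

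## 1 Introduction

When bandwidth or energy is scarce, the units of a learning system must judge which observations deserve a message. That judgement should preserve the reason for cooperating: $K$ units that pool their data learn about $K$ times faster than one. Our goal is to determine whether a judgement based on how a unit ranks its options can preserve this gain.

Consider, adapting an example of Madhushani & Leonard (2020a), several companies testing the same two drugs. Each reports its trials of the drug it believes to be worse and keeps the trials of its favorite to itself. Few reports are sent, and they concern the drug on which data are scarce. Suppose, however, that the early reports happen to favor the worse drug. Once every company prefers that drug, nobody reports on it. Evidence against it accumulates in $K$ separate files, and the error can last until a single file is strong enough to overturn the public record.

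In the bandit framework, an agent *exploits* when it chooses the option with the highest estimated mean and *explores* otherwise. Madhushani & Leonard (2020a) split full communication into an *explore-based* and an *exploit-based* part. They prove that the first part costs $O(\log T)$ messages and give numerical evidence that it carries the benefit of the whole. We show that, for hard instances, each part alone provides at most a logarithmic speed-up, while the two together provide a linear one. The factor $\log K$ arises because the most extreme of $K$ private records of length $T$ deviates by about $\sqrt{2T\log K}$.

**Key Contributions.** We establish the following results.

- We prove a bottleneck for every protocol that withholds some rank, under every sampling rule (Theorem 1). It limits the speed-up in certifying the best option to $O(\log K)$ (Corollary 1).
- We determine the regret of UCB with explore-based communication, including its leading constant (Theorem 2 and Corollary 2). The result does not depend on the exploration parameter.
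- We show that comparing counts in place of means removes the loss and keeps the communication cost logarithmic (Theorem 3).

**Related Work.** Kolla et al. (2018) analyze UCB (Auer et al., 2002) with full sharing on a graph. Madhushani & Leonard (2020b) let agents observe their neighbors when they explore, and Madhushani & Leonard (2020a) let them broadcast when they explore. The closest result to ours is Theorem 1 of Madhushani & Leonard (2021). It states that the broadcast protocol, there named ComEx, has the regret guarantee of full communication. Our Theorem 2 contradicts that statement.

Y. Wang et al. (2020), P.-A. Wang et al. (2020) and Barnea et al. (2024) obtain near-centralized regret with little communication by sending aggregates or recommendations. Shao et al. (2025) consider agents that are willing to share rewards only from certain options. Hillel et al. (2013) and Tao et al. (2019) bound the speed-up in identification when communication rounds are limited. Our bound places no limit on rounds or messages.

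Related mechanisms appear in social learning. Harel et al. (2021) show that a wrong consensus limits learning from observed actions. Karamched et al. (2020) find a $\log K$ time scale set by the most extreme member of a group. Banihashem et al. (2023) study greedy agents that never revisit an underestimated option.

## 2 Methodology

### 2.1 Problem Formulation

There are $K\ge2$ agents and $N\ge2$ options. Option $i$ has mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. At each time $t=1,\dots,T$, agent $k$ chooses an option $\varphi_t^k$. Before seeing the reward, it decides whether to broadcast the option and reward to its neighbors.

**Assumption 1.** Rewards are independent and Gaussian with variance 1, and the communication graph is complete. Theorem 3 relaxes the Gaussian and completeness conditions.

**Assumption 2.** Each agent starts with one reward of its own from each option.

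We call broadcast rewards *public* and all others *private*. Let $p_i(t)$ be the number of public rewards from option $i$ through time $t$. The communication cost and the group regret are
$$L(T)=\sum_i p_i(T),\qquad R(T)=\sum_{k=1}^K\sum_{t=1}^T\Delta_{\varphi_t^k}.$$
Let $N_i^k(t)$ be the number of rewards from option $i$ that agent $k$ has seen, including the initial one. Let $\widehat\mu_i^k(t)$ be their average. Each agent ranks the options in decreasing order of these averages, and its *leader* is the option of rank 1.

A general *sampling rule* may use the past rewards of all agents, independent randomness, and the true means.

### 2.2 The Algorithms

**Definition 1 (UCB Sampling Rule).** Let $\xi>1$, $f(t)=2(\xi+1)\log t$ and $f(0)=0$. At time $t+1$, agent $k$ chooses an option that maximizes
$$\widehat\mu_i^k(t)+C_i^k(t),\qquad C_i^k(t)=\sqrt{f(t)/N_i^k(t)}.$$

**Definition 2 (Communication by Rank).** A protocol *withholds rank $r$* if no agent broadcasts when it chooses the option that it currently ranks $r$-th. Under *explore-based communication*, an agent broadcasts exactly when it does not choose its leader. Under *exploit-based communication*, it broadcasts exactly when it does.

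These two protocols withhold ranks 1 and 2, respectively. If the decision to broadcast is a fixed function of rank, only full communication withholds no rank.

**Definition 3 (Communication by Count).** An agent $k$ that chooses option $i$ at time $t+1$ broadcasts unless $N_i^k(t)\ge100\max_{j\ne i}N_j^k(t)$.

## 3 Results

**Size of the Public Record.** Full communication can give every agent $KT/N$ observations of every option. Our first result shows that withholding a rank replaces $KT$ by $K+T\log K$.

**Theorem 1.** *For every $r\ge2$ and $\varepsilon\in(0,1)$ there is a constant $A=A(r,\varepsilon)$ with the following property. Let $H=K+T\log K$, and call the $r$ best options contenders. Suppose that their means lie within $1/(A\sqrt H)$ of one another, and that any other means lie at least $3\sqrt{\log(4K(T+N)/\varepsilon)}$ below them. If the protocol withholds rank $1$ or rank $r$, then for every sampling rule*
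$$\mathbb P\big(p_i(T)\ge AH\text{ for every contender }i\big)\le\varepsilon .$$

This limits how quickly the group can produce evidence. A *test* reads one agent's observations, with their times and senders, and may stop and name an option. Call it *$\delta$-sound* if it names a suboptimal option with probability at most $\delta$, for all means and every randomized, nonanticipating way of selecting the observations. Standard stopping rules have this property (Garivier & Kaufmann, 2016).

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Consider two options with gap $\Delta>0$, a protocol that withholds a rank, and any sampling rule. If $\Delta^2(K+T\log K)\le c$, then a $\delta$-sound test run by a given agent names the best option by time $T$ with probability at most $2\delta+1/4$.*

For fixed small $\delta$ and $\Delta^2K\le c/2$, certification therefore takes $\Omega(1/(\Delta^2\log K))$ steps. A test tuned to $\Delta$ needs $O(1/\Delta^2)$ steps for an isolated agent and $O(1/(K\Delta^2))$ steps under full communication. Both results are proved in Appendix A.

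**Group Regret.** We next solve the algorithm of Madhushani & Leonard (2020a).

**Theorem 2.** *Consider two options with gap $\Delta>0$, the sampling rule of Definition 1, and explore-based communication. Let $K\to\infty$, with $\Delta$, $T$ and $\xi$ allowed to depend on $K$. Suppose that*
$$\Delta^2K\log K\to0,\qquad \Delta\sqrt{2T\log K}\to\lambda\in(0,\infty].$$
*If $\lambda=\infty$, suppose also that $\xi\log T=o(K/\log K)$. Then*
$$\mathbb E(R(T))=(1+o(1))\,\frac{K}{\Delta\log K}\int_0^\lambda\frac{y\,dy}{1+e^y}.$$
*For $\lambda=\infty$ the integral equals $\pi^2/12$.*

The proof, in Appendix B, shows that the group behaves like a sequential probability ratio test. The public evidence for the better option is a random walk indexed by messages. It moves quickly while agents disagree, and it stalls at $\pm\sqrt{2t\log K}$, where the last dissenter is persuaded. At time $t$ it sits at the wrong boundary with limiting probability $1/(1+e^{\Delta\sqrt{2t\log K}})$.

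**Corollary 2.** *For the same algorithm, fix $\xi$ and let $K\to\infty$ with $K\log^2K=o(T)$ and $\log T=o(K/\log K)$. Then*
$$\sup_{0<\Delta\le1}\mathbb E(R(T))=(c_*+o(1))\,K\sqrt{\frac T{\log K}},\qquad c_*=\max_{\lambda>0}\frac{\sqrt2}\lambda\int_0^\lambda\frac{y\,dy}{1+e^y}\approx0.31 .$$

In this range, full communication gives $O(\sqrt{KT\log T})$, and $K$ isolated minimax-optimal learners obtain $O(K\sqrt T)$.

In our setting, Theorem 1 of Madhushani & Leonard (2021) asserts that
$$\mathbb E(R(T))\le \frac{8(\xi+1)\log T}{\Delta}+O(\Delta K\log K).$$
For $\Delta=1/K$ and $T=K^2$ this is $O(K\log K)$, whereas the regret is $(\pi^2/12+o(1))K^2/\log K$. Their argument bounds unshared suboptimal choices by tail probabilities. A suboptimal option can, however, lead while all estimates are well inside their confidence intervals. Initialization does not explain the difference: a start-up phase of bounded length changes counts by $O(K)$ and leaves the proof of Theorem 2 intact.

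**Communication Cost.** The loss can be removed with the same sampling rule and the same kind of messages.

**Theorem 3.** *Suppose that rewards are $1$-sub-Gaussian, the best option $i^*$ is unique, and the graph can be partitioned into $\chi$ cliques. Under Definitions 1 and 3,*
$$\mathbb E(R(T))\le\sum_{i\ne i^*}\Delta_i\kappa_i,\qquad \mathbb E(L(T))\le101\chi\sum_{i\ne i^*}\kappa_i+101K,$$
*where $\kappa_i=4\chi f(T)/\Delta_i^2+O(K\log K)$ with an absolute implied constant. The regret bound also holds under full communication.*

On the complete graph, with gaps at most 1 and $\xi$ fixed, this gives worst-case regret $O(\sqrt{NKT\log T}+NK\log K)$. The proof is in Appendix C.

## 4 Discussion and Conclusion

Sharing by rank fails because agents come to agree on the ranking before the ranking is reliable. We showed that no sampling rule prevents the resulting shortage of public data, computed its cost for UCB, and gave a rule that avoids it.

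The loss concerns small gaps and large groups. It is consistent with the $O(\log T)$ message bound of Madhushani & Leonard (2020a) and with their simulations at $\Delta=1$. Theorem 1 is not a regret bound for arbitrary algorithms, since agents that trust one another could encode information in the timing of messages, in the spirit of Boursier & Perchet (2019). Natural next steps are the exact regret with more than two options and the effect of sparse graphs, where disagreement may last longer.

## References

- P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.
- I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501, 2024.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
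- S. Caron, B. Kveton, M. Lelarge, S. Bhagat. Leveraging side observations in stochastic bandits. *UAI*, 2012.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- M. Harel, E. Mossel, P. Strack, O. Tamuz. Rational groupthink. *Quarterly Journal of Economics*, 2021.
- E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. *NeurIPS*, 2013.
- B. Karamched et al. Heterogeneity improves speed and accuracy in social networks. *Physical Review Letters*, 2020.
- R. K. Kolla, K. Jagannathan, A. Gopalan. Collaborative learning of stochastic bandits over a social network. *IEEE/ACM Transactions on Networking*, 2018.
- W. V. Li, Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.
- U. Madhushani, N. E. Leonard. Distributed learning: Sequential decision making in resource-constrained environments. arXiv:2004.06171, 2020a.
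- U. Madhushani, N. E. Leonard. A dynamic observation strategy for multi-agent multi-armed bandit problem. *ECC*, 2020b.
- U. Madhushani, N. E. Leonard. When to call your neighbor? Strategic communication in cooperative stochastic bandits. arXiv:2110.04396, 2021.
- J. Shao, S. Wang, Z. Fang. Learning with limited shared information in multi-agent multi-armed bandit. arXiv:2502.15338, 2025.
- C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

## Appendix A: Size of the Public Record

Choices and broadcast decisions precede the corresponding rewards. We may therefore draw rewards, in order, from independent stacks prepared in advance. We use the following standard bounds for partial sums $S_n$ of centered, conditionally $1$-sub-Gaussian variables, where $x,y>0$:
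$$\mathbb P\Big(\max_{n\le m}S_n\ge x\Big)\le e^{-x^2/(2m)},\qquad \mathbb P(\exists n:S_n\ge x+yn)\le e^{-2xy}.\tag{1}$$
The second also holds for a continuous local martingale started at zero, with its quadratic variation in place of $n$.

**Proof of Theorem 1.** We show that the largest public average is unlikely to fall appreciably. It would have to fall for every contender to become well estimated.

At most $K(T+N)$ rewards are drawn. With probability at least $1-\varepsilon/2$, each lies within $\sqrt{2\log(4K(T+N)/\varepsilon)}$ of its mean. The contenders then always occupy the first $r$ ranks. If rank $r$ is the withheld rank, negate all rewards. In either case, on this event,
$$\text{an agent broadcasts a contender only if it estimates another contender at least as highly.}\tag{2}$$
From now on, $i$ ranges over contenders, and $\mu^*$ is their largest mean.

*Step 1: a Brownian representation.* Let $\mathcal G_0$ be generated by the private stacks, the stacks of the other options, and all internal randomness. Order the public rewards of contenders by time and then by sender. Write the $n$-th as $\mu_{a_n}+W(n)-W(n-1)$, where $W$ is a Brownian motion independent of $\mathcal G_0$. After time $T$, append dummy rewards that cycle through the contenders.

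Let $\mathcal G_u$ be generated by $\mathcal G_0$ and $W$ up to $u$. Then $a_n$ is $\mathcal G_{n-1}$-measurable. Set $a(u)=a_{\lceil u\rceil}$ and $\nu_i(u)=\int_0^u\mathbb I_{\{a(s)=i\}}ds$. By the Dambis–Dubins–Schwarz theorem,
$$\int_0^u\mathbb I_{\{a(s)=i\}}dW(s)=B_i(\nu_i(u))$$
for a Brownian motion $B_i$. Put $g_i(n)=B_i(n)/n$. Then $M_i(u)=\mu_i+g_i(\nu_i(u))$ interpolates the public average of option $i$.

*Step 2: a good event.* For small $\eta$ and large $A_0$, let
$$n_0=A_0H,\qquad n_1=n_0/\eta^3,\qquad h=\eta/\sqrt{n_0},\qquad b=\eta h .$$
Take $A=\max(A_0/\eta^3,4\sqrt{A_0}/\eta)$, so that $\mu_i\ge\mu^*-h/4$. Let $\mathcal H$ be the event that (2) holds and, for every $i$:

- (a) $\sup_{n\ge2n_0}g_i(n)>h$ and $\sup_{n\ge n_1}g_i(n)\le h/4$;
- (b) $|g_i(n)|\le1/(\eta\sqrt{n_0})$ for $n\ge n_0$;
- (c) $|g_i(n)-g_i(n')|\le b/4$ for $n_0\le n\le n'\le n+K$;
- (d) the first $T+1$ centered partial sums of each agent's private stack for $i$ are at most $n_0b/8$ in absolute value.

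By time inversion, $s\mapsto\sqrt{n_0}\,g_i(n_0/s)$ is a standard Brownian motion on $[0,1]$. The reflection principle shows that (a) and (b) fail with probability $O(\eta)$. Condition (c) holds if this motion oscillates by at most $\eta^2/4$ on intervals of length $1/A_0$. By (1), condition (d) fails with probability at most $2K\exp(-\eta^4A_0\log K/256)$. For $A_0$ large in terms of $\eta$, we conclude that $\mathbb P(\mathcal H^c)\le\varepsilon/2+O(r\eta)$, uniformly in $K$ and $T$.

Work on $\mathcal H$, and consider a time step that starts with $p_i\ge n_0$ for all $i$. An agent with $m\le T+1$ private rewards from $i$, of centered sum $P$, has
$$|\widehat\mu_i^k-M_i|=\frac{|P-mg_i(p_i)|}{p_i+m}\le\frac b8+\frac{T+1}{\eta n_0^{3/2}}\le\frac b4$$
for large $A_0$. By (c), each $M_i$ moves by at most $b/4$ during the step. Hence (2) gives, throughout the step,
$$M_{a(u)}(u)\le\max_{j\ne a(u)}M_j(u)+b.\tag{3}$$

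*Step 3: a smoothed maximum.* Let $\Lambda=b\log\sum_ie^{M_i/b}$. For $\eta\log r\le1/4$,
$$\max_iM_i\le\Lambda\le\max_iM_i+h/4.$$
Write $q=e^{M_a/b}/\sum_ie^{M_i/b}$. Itô's formula gives
$$d\Lambda=\frac q{\nu_a}\,dW+\frac q{\nu_a^2}\Big(\frac{1-q}{2b}-B_a(\nu_a)\Big)du .$$
Under (3), $q\le e/(1+e)<3/4$. With $y=1/(16b)$, the drift is therefore at least
$$y\,\frac{q^2}{\nu_a^2}-\frac{(B_a(\nu_a)-y)^+}{\nu_a^2}.\tag{4}$$
The integral of the subtracted term is at most
$$J=\sum_i\int_0^\infty\frac{(B_i(n)-y)^+}{n^2}\,dn.$$
Since $\int_0^\infty(2\pi n)^{-1/2}e^{-x^2/(2n)}n^{-2}dn=x^{-3}$ for $x>0$,
$$\mathbb E(J)=r\int_y^\infty(x-y)x^{-3}dx=\frac r{2y}=8rb.$$

*Step 4: the required fall.* Let $u_0$ be the message index at the end of the first time step with all $p_i\ge n_0$. Let $u_1$ be the first $u\ge u_0$ with $\Lambda(u)\ge\mu^*+3h/4$. Both are stopping times, possibly infinite.

Suppose that $\mathcal H$ holds and that $p_i(T)\ge n_1$ for all $i$. Some contender has count at most $n_0+K\le2n_0$ at $u_0$. By (a), its average exceeds $\mu^*+3h/4$ before its count reaches $n_1$. So $u_1$ occurs by the end of time $T$. At the end of time $T$, (a) gives $\Lambda\le\mu^*+h/2$. Thus $\Lambda$ falls by at least $h/4$ after $u_1$.

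Put $Z(u)=\int_{u_1}^u(q/\nu_a)\,dW$. By (4), either $J\ge h/8$ or $\inf_u(Z+y\langle Z\rangle)\le-h/8$. By Markov's inequality and (1), these events have probabilities at most $64r\eta$ and $e^{-1/(64\eta)}$. Choosing $\eta$ small completes the proof. ∎

**Proof of Corollary 1.** Let option 1 be best, and let agent $k$ run the test. Apply Theorem 1 with $r=2$ and $\varepsilon=1/8$. For small $c$, with probability at least $7/8$ some option $i$ has $N_i^k(T)\le n:=\lceil(A+2)H\rceil$.

Fix $i$, and draw all rewards of $i$ that agent $k$ sees from one stack. Shift the mean of this stack by $2\Delta$ in the direction that makes option 2 best. Leave the other agents' private stacks unchanged, and regard them as randomness of the selection mechanism. By soundness, the test now names option 1 with probability at most $\delta$.

The event that the test names option 1 by time $T$ and $N_i^k(T)\le n$ depends on only the first $n$ entries of the shifted stack. By Pinsker's inequality, its original probability is at most $\delta+\Delta\sqrt n$. Summing over $i$ gives the bound $1/8+2\delta+2\Delta\sqrt n$, which is at most $2\delta+1/4$ for small $c$. ∎

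## Appendix B: Expected Group Regret

### B.1 Confidence bounds

This subsection holds for any graph, any communication rule and $1$-sub-Gaussian rewards. Call agent $k$ *accurate on $i$* at time $t$ if $|\widehat\mu_i^k(t)-\mu_i|\le0.8\,C_i^k(t)$. Applying (1) on the blocks $1.1^j\le n<1.1^{j+1}$ gives
$$\mathbb P\big(\exists n\le m:|S_n|>z\sqrt n\big)\le2(1+\log_{1.1}m)\,e^{-z^2/2.2}.\tag{5}$$
Since $0.64f(t)\ge2.56\log t$, inaccuracy at time $t\ge1$ has probability $O(t^{-1.16}\log(Kt))$. Each agent is thus inaccurate on a given option $O(\log K)$ times in expectation.

An agent that is accurate on $i$ and $j$ and chooses $i$ satisfies
$$\mu_i+1.8\,C_i^k\ge\mu_j+0.2\,C_j^k.\tag{6}$$
Call a choice of a suboptimal option $i$ *regular* if the agent is accurate on $i$ and on the best option $i^*$. By (6), a regular choice has
$$N_i^k\le4f(T)/\Delta_i^2,\qquad N_i^k\le81N_{i^*}^k.\tag{7}$$
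The group makes $O(K\log K)$ irregular choices of $i$ in expectation.

### B.2 Public and private random walks

We now take the algorithm of Theorem 2 and translate the means to $\mu_1=\Delta/2$ and $\mu_2=-\Delta/2$. Put
$$\ell=\log K,\qquad \rho=\ell^{1/20},\qquad w=\sqrt{2T\ell}.$$
Lemmas 1–5 concern any *admissible* sequence of parameters, meaning that $T/K\to\infty$ and $\Delta\sqrt T\le(\log\ell)^2$. In particular, $\Delta T=o(w)$. We write "w.h.p." for probability $1-o(\ell^{-2})$. Because the lemmas hold along every such sequence, their error terms are uniform over ranges of admissible horizons. No constant depends on $\xi$. We omit integer rounding.

A *signed reward* is a reward from option 1 or the negative of a reward from option 2. It has law $\mathcal N(\Delta/2,1)$. Let $X_n$ be the sum of the first $n$ public signed rewards. Let $U_n^k$ be the corresponding sum for the private rewards of agent $k$. These extend to $K+1$ independent random walks.

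Write $x(t)=X_{L(t)}$, and let $u^k(t)$ be the value reached by $U^k$ at time $t$. Let $\tau(z)=\min\{n:|X_n|\ge z\}$.

Let $d^k=N_1^k-N_2^k$, and let $V^k$ be the sum of all rewards seen by agent $k$. Direct calculation gives
$$Y^k:=\frac{2N_1^kN_2^k}{N_1^k+N_2^k}(\widehat\mu_1^k-\widehat\mu_2^k)=x+u^k-e^k,\qquad e^k=\frac{d^kV^k}{N_1^k+N_2^k}.\tag{8}$$
Option 1 is the leader exactly when $Y^k>0$. We record four facts.

First, an agent explores only the option that it has observed less often. Its two private counts differ by at most $t$, and at most $K$ messages are sent per step. Hence, by induction,
$$|p_1(t)-p_2(t)|\le t+K,\qquad|d^k(t)|\le2t+K.\tag{9}$$

Second, suppose that an agent chooses its leader $i$ over $j$ at time $t+1>K$. Then $\widehat\mu_i^k-\widehat\mu_j^k\ge C_j^k-C_i^k$. Convexity of $n^{-1/2}$ and $f(t)\ge4\ell$ give
$$N_i^k-N_j^k\le(\widehat\mu_i^k-\widehat\mu_j^k)(N_i^k)^{3/2}/\sqrt\ell.\tag{10}$$

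Third, for two agents $k_+$ and $k_-$, the difference $D=d^{k_+}-d^{k_-}$ depends only on private counts. It starts at zero and changes by at most 2 per step. When both agents exploit,
$$D(t+1)-D(t)=2\big(\mathbb I_{\{Y^{k_+}(t)>0\}}-\mathbb I_{\{Y^{k_-}(t)>0\}}\big).\tag{11}$$

Fourth, let $\gamma$ be a piecewise linear path on $[0,s]$ that starts at zero, with *energy* $\mathcal E(\gamma)=\frac12\int\gamma'^2$. The Cameron–Martin formula and the Brownian small-ball estimate (Li & Shao, 2001) give an absolute constant $c_0$ such that, for $0<\zeta\le\sqrt s$,
$$\mathbb P\Big(\sup_{[0,s]}|W-\gamma|\le\zeta\Big)\ge\exp\big(-\mathcal E(\gamma)-c_0s/\zeta^2\big).\tag{12}$$

### B.3 Disagreement forces communication

**Lemma 1.** *W.h.p., (i) $N_i^k(T)\ge T/400$ for all $i,k$, and (ii) $L(T)\ge\rho T$.*

**Proof.** (i) Apply (5) with $z=1.6\sqrt{\log(T/2)}$ and a union bound over agents. W.h.p. all agents are accurate on both options throughout $[T/2,T]$.

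Suppose that $N_j^k(T)<T/400$. Then $\Delta\le0.02\,C_j^k$ on this interval. By (6), the agent chooses the other option $i$ only when $N_i^k\le100N_j^k<T/4$. It therefore makes at most $T/400+T/4+1$ choices in $T/2$ steps, a contradiction.

(ii) Use one public stack per option and one private stack per agent and option. By (1), w.h.p. the first $\rho T$ centered partial sums of each public stack are at most $\rho\sqrt T$ in absolute value.

Put $a=\rho^3/\sqrt T$. Call an agent *high* if, for all $m\le T+1$, its $m$-th centered private sums for options 1 and 2 are within $\sqrt T$ of $am$ and $-am$. Call it *low* if this holds with the signs reversed. By (12), each type has probability $e^{-O(\rho^6)}=K^{-o(1)}$, independently across agents. W.h.p. there are at least $\sqrt K$ agents of each type.

Suppose that $L(T)<\rho T$. Choose a high agent $k_+$ and a low agent $k_-$ that each broadcast at most $\rho T/\sqrt K=o(T)$ times. On $[T/10,T]$, their counts lie between $T/4000$ and $2\rho T$, by (i) at horizon $T/10$. Their private counts satisfy $m_1+m_2\ge T/20$. For $k_+$,
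$$\widehat\mu_1-\widehat\mu_2=a\Big(\frac{m_1}{N_1}+\frac{m_2}{N_2}\Big)+O(\rho/\sqrt T)\in(0,3a),$$
because the first term lies in $[a/(40\rho),2a]$. For $k_-$ the difference lies in $(-3a,0)$.

Take $t\in[T/2,T)$ such that both agents exploit at time $t+1$. By (11), $D(t)\ge0.8T-0.2T-o(T)$. By (10), $D(t)\le O(T\rho^{9/2}/\sqrt\ell)=o(T)$. This is a contradiction. ∎

**Lemma 2.** *Fix $\delta\in(0,1]$. W.h.p. $L(\delta T)\ge\delta\rho T$, and the following holds uniformly over agents and over times $t\le T$ with $L(t)\ge\delta\rho T$. We have $e^k(t)=o(w)$. If also $L(t)\le T\ell^{3/2}$, then*
$$e^k(t)=O\big(\ell^{-1/40}\,T\sqrt{\ell/L(t)}\big).$$

**Proof.** The first claim is Lemma 1 at horizon $\delta T$.

The quantity $V^k$ consists of a centered private sum, a centered public sum, and $\Delta d^k/2=o(w)$. By (1), w.h.p. all centered private sums are at most $2w$ in absolute value. By (1) on dyadic blocks, w.h.p. the centered sum of the first $n$ public rewards is at most $\ell^{0.1}n^{0.6}T^{-0.1}$ in absolute value for all $n\ge T$. With (9),
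$$|e^k|\le3T\big(3w+\ell^{0.1}L^{0.6}T^{-0.1}\big)/L .$$
This is $O(w/\rho+\ell^{0.1}\sqrt T)=o(w)$. Its ratio to $T\sqrt{\ell/L}$ is $O(\sqrt{T/L}+\ell^{-0.4}(L/T)^{0.1})$, which gives the last claim. ∎

Let $\zeta=\sqrt T\,\ell^{-1/3}$. Agent $k$ *follows* a path $\gamma$ if $|U_n^k-\gamma(n)|\le\zeta$ for all $n\le T+2$.

**Lemma 3.** *Fix $\beta\in(0,1)$ and $S<\infty$. Let $\Gamma$ be the set of continuous paths on $[0,T+2]$ that start at zero, have at most four linear pieces with slopes bounded by $Sw/T$, and have energy at most $(1-\beta)\ell$. W.h.p. every path in $\Gamma$ has at least $K^{\beta/2}$ followers.*

**Proof.** A path is determined by three breakpoints and four slopes. Hence $\Gamma$ has a $\zeta/2$-net in the uniform norm, contained in $\Gamma$, of size $O((w/\zeta)^7)=\ell^{O(1)}$.

Subtracting the drift $\Delta/2$ changes the energy by $O(\Delta w+\Delta^2T)=o(\ell)$. Also $T/\zeta^2=o(\ell)$. By (12), each $U^k$ stays within $\zeta/2$ of a given net path with probability at least $K^{-1+\beta-o(1)}$. The walks are independent, so a Chernoff bound and a union bound over the net finish the proof. ∎

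The next lemma is the main step. Since Lemma 3 holds for all paths at once, we may choose paths after seeing the public history.

**Lemma 4.** *For fixed $\varepsilon\in(0,1/2]$, w.h.p. $L(T)\ge\tau((1-\varepsilon)w)$.*

**Proof.** Each block of $w^2$ steps raises $X$ by $2w$ with probability bounded below. So w.h.p. $\tau(w)\le T\ell^{3/2}$. Fix $\eta\in(0,\varepsilon)$ such that
$$\frac{(1-\varepsilon+2\eta)^2}{1-\varepsilon}+\frac{24000\,\eta}\varepsilon\le1-\frac\varepsilon2,\tag{13}$$
and put $\theta=\varepsilon\eta/1500$. Work on the events of Lemmas 2 and 3, with $\delta=\theta/2$, $\beta=\varepsilon/2$ and $S=6000/\varepsilon$.

Suppose that $L(T)<\tau((1-\varepsilon)w)$. Then $|x(t)|<(1-\varepsilon)w$ and $L(t)\le T\ell^{3/2}$ for all $t\le T$.

*Step 1: a window and a level.* Split $[(1-\varepsilon)T,T]$ into 300 equal intervals. Since $L$ stays between $T$ and $T\ell^{3/2}$ there, it grows by a factor of at most $\ell^{1/200}$ on one interval $I$. Let $t_0$ be the left endpoint of $I$, and put
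$$g=\ell^{-1/80}\,T\sqrt{\ell/L(t_0)}.$$
Then $\zeta=o(g)$ and $g=o(w)$. Uniformly on $I$,
$$e^k(t)=o(g),\qquad g\sqrt{L(t)/\ell}=o(T).\tag{14}$$

The range of $-x$ is covered by at most $1/\eta$ intervals of length $2\eta w$. Hence there is a level $h$, with $|h|\le(1-\varepsilon)w$, such that
$$\mathcal T=\{t\in I:|x(t)+h|\le\eta w\}$$
has at least $4\theta T$ elements. Let $t_1$ be its $\theta T$-th element, and let $t_2=t_1+\theta T$. At least $\theta T$ elements of $\mathcal T$ lie in $(t_2,T)$. Fix one of them, $t_*$.

*Step 2: two private histories.* Let $\gamma_\pm$ be the piecewise linear paths with
$$\gamma_\pm(0)=0,\qquad\gamma_\pm=h\pm2\eta w\ \text{ on }[t_0,t_1],\qquad\gamma_\pm=-x(t_*)\pm g\ \text{ on }[t_2,T+2].$$
Their energies are at most
$$\frac{(1-\varepsilon+2\eta)^2w^2}{2(1-\varepsilon)T}+\frac{(4\eta w)^2}{2\theta T}\le\Big(1-\frac\varepsilon2\Big)\ell$$
by (13). Both paths belong to $\Gamma$.

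Call an agent *quiet* if it broadcasts at most $T/\ell$ times by time $T$. At most $\ell^{5/2}$ agents are not quiet. A quiet follower of $\gamma_\pm$ has
$$|u^k(t)-\gamma_\pm(t)|\le\zeta+O(w/\ell)=O(\zeta).$$

*Step 3: the two followers cannot both exploit.* Let $k_\pm$ be any quiet followers of $\gamma_\pm$. We have $\gamma_+-\gamma_-\ge4\eta\delta w$ on $[\delta T,t_0]$, and $\gamma_+-\gamma_-\ge2g$ afterwards. By (8), Lemma 2 and (14), $Y^{k_+}>Y^{k_-}$ on $[\delta T,t_*]$. So the increments in (11) are nonnegative there.

At the first $\theta T$ times of $\mathcal T$ we have $Y^{k_+}>0>Y^{k_-}$, and the increment in (11) is 2. Allowing for the first $\delta T$ steps and for the broadcasts of the two agents,
$$D(t_*)\ge2\theta T-2\delta T-O(T/\ell)\ge\theta T/2.$$

On the other hand, $Y^{k_\pm}(t_*)=\pm(1+o(1))g$. By (9), all observation counts at $t_*$ equal $(1/2+o(1))L(t_*)$. Each agent's estimated lead is therefore $O(g/L(t_*))$. If both exploited at time $t_*+1$, then (10) and (14) would give $D(t_*)\le o(T)$. So at least one of them broadcasts.

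This holds for every such pair. Hence either all quiet followers of $\gamma_+$ or all quiet followers of $\gamma_-$ broadcast at time $t_*+1$. Summing over $t_*$,
$$L(T)\ge\theta T\big(K^{\varepsilon/4}-\ell^{5/2}\big)>T\ell^{3/2},$$
a contradiction. ∎

### B.4 Agreement stops communication

**Lemma 5.** *If $\Delta w\to\lambda<\infty$, then $L(T)/(T\ell)$ is bounded in probability, and $\mathbb P(Y^k(T)<0)\to1/(1+e^\lambda)$ for any given agent $k$.*

**Proof.** The process $X_{w^2s}/w$ converges in law to Brownian motion with drift $\lambda/2$. Fix $\varepsilon<1/4$, and put $\tau_-=\tau((1-\varepsilon)w)$ and $\tau_+=\tau((1+3\varepsilon)w)$. With probability tending to one:

- $\tau_+\ge\rho T$, since $\rho T=o(w^2)$;
- $|u^k(t)|\le(1+\varepsilon)w$ for all $k$ and $t\le T$, by (1) and a union bound;
- $|X_n-X_{\tau_+}|\le\varepsilon w$ for $\tau_+\le n\le\tau_++5T$, by the strong Markov property.

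By (8) and Lemma 2, whenever $L(t)\in[\tau_+,\tau_++5T]$, every $Y^k(t)$ has the sign of $X_{\tau_+}$. Only the other option can then be broadcast. The count $L$ enters this range at most $K$ beyond $\tau_+$, and (9) permits at most $2(T+K)$ further messages about a single option. Together with Lemma 4, this gives
$$\tau_-\le L(T)\le\tau_++5T$$
with probability tending to one. The first claim follows, since $\tau_+/w^2$ is bounded in probability.

By the gambler's ruin formula, with probability $1-O(\varepsilon)-o(1)$ the walk keeps its sign and stays beyond $w/2$ in magnitude between $\tau_-$ and $\tau_+$. For a single agent, $u^k(T)/w\to0$ in probability. So $Y^k(T)$ has the sign of $X_{\tau_-}$ with probability $1-O(\varepsilon)-o(1)$. The same formula gives
$$\mathbb P(X_{\tau_-}<0)\to\frac1{1+e^{(1-\varepsilon)\lambda}}.$$
Now let $\varepsilon\to0$. ∎

### B.5 The regret

**Proof of Theorem 2.** Put $T_0=1/(\Delta^2\ell)$. By hypothesis, $T_0/K\to\infty$.

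*Finite $\lambda$.* Here $T\sim\lambda^2T_0/2$, so $sT$ is admissible for each $s\in(0,1]$. An agent departs from its leader exactly when it broadcasts. The number of choices of option 2 therefore differs from $\sum_k\sum_{t<T}\mathbb I_{\{Y^k(t)<0\}}$ by at most $L(T)$.

Lemma 5 and $L(T)\le KT$ give $\mathbb E(L(T))=o(KT)$. Lemma 5 at horizon $sT$, symmetry among agents and bounded convergence give
$$\mathbb E(R(T))\sim\Delta KT\int_0^1\frac{ds}{1+e^{\lambda\sqrt s}}\sim\Delta KT_0\int_0^\lambda\frac{y\,dy}{1+e^y}.$$

*Infinite $\lambda$.* Fix $z>0$ and put $T_z=z^2T_0/2$. Since regret is nondecreasing, the finite case at $T_z$ gives the lower bound as $z\to\infty$. For the upper bound, we count choices of option 2 after $T_z$.

Irregular choices contribute $O(K\ell)$ in expectation. Regular exploring choices are public, so by (7) there are at most $4f(T)/\Delta^2+K$ of them. Both quantities are $o(KT_0)$. It remains to count regular exploiting choices.

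Put $T'=(\log\ell)^4/\Delta^2$. Horizons $t\in[T_z,T']$ are admissible. With $w_t=\sqrt{2t\ell}$, Lemmas 2 and 4 and (1) show that, w.h.p. for a given agent,
$$L(t)\ge\tau(w_t/2),\qquad e^k(t)=o(w_t),\qquad u^k(t)\ge-w_t/8.$$
On this event, $Y^k(t)<0$ requires $X$ either to reach $-w_t/2$, or to fall by $w_t/4$ after reaching $w_t/2$. By (1),
$$\mathbb P(Y^k(t)<0)\le2e^{-\Delta w_t/4}+o(\ell^{-2}).$$
The sum over $t\in[T_z,T']$ is at most $T_0\big(\int_z^\infty2ye^{-y/4}dy+o(1)\big)$.

For each $n$, an agent makes at most one choice of option 2 with $N_2^k=n$. If that choice is regular and exploiting, then $\widehat\mu_2^k>\widehat\mu_1^k$, and $N_1^k\ge n/81$ by (7). So one running average errs by at least $\Delta/2$, in the unfavorable direction, at a count of at least $n/81$. By (1), this has probability at most
$$2e^{-n\Delta^2/648}.\tag{15}$$
The sum of (15) over $n\ge T'/400$ is $o(T_0)$. Choices with $n<T'/400$ occur after $T'$ only if Lemma 1(i) fails at horizon $T'$. They contribute $T'\,o(\ell^{-2})=o(T_0)$.

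Summing over agents and letting $z\to\infty$ proves the upper bound. Finally,
$$\int_0^\infty\frac{y\,dy}{1+e^y}=\sum_{j\ge1}\frac{(-1)^{j-1}}{j^2}=\frac{\pi^2}{12}.\qquad∎$$

**Proof of Corollary 2.** Take any sequence of gaps in $(0,1]$. Pass to a subsequence on which $\Delta w\to\lambda\in[0,\infty]$ and $\Delta^2K\ell$ has a limit in $[0,\infty]$.

If $0<\lambda<\infty$, then $K/(\Delta\ell)\sim(\sqrt2/\lambda)K\sqrt{T/\ell}$, and Theorem 2 gives the expression maximized in $c_*$. Every such $\lambda$ is attained by some sequence of gaps.

In the remaining cases the regret is $o(K\sqrt{T/\ell})$. For $\lambda=0$, use $R(T)\le\Delta KT$. For $\lambda=\infty$ and $\Delta^2K\ell\to0$, use Theorem 2. Otherwise $1/\Delta=O(\sqrt{K\ell})$. Summing (15) over all $n$, and adding the irregular and exploring choices, gives
$$\mathbb E(R(T))\le4f(T)/\Delta+O(K/\Delta+\Delta K\ell)=O(K\sqrt{K\ell}).$$
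This is $o(K\sqrt{T/\ell})$ because $K\ell^2=o(T)$. ∎

## Appendix C: Communication by Count

**Proof of Theorem 3.** We use the clique-counting argument of Caron et al. (2012), as do Madhushani & Leonard (2021).

By (7), a regular choice of $i\ne i^*$ has $N_i^k\le81N_{i^*}^k$. Under Definition 3 it is therefore broadcast. Every member of a clique $\mathcal C$ has seen all earlier regular choices of $i$ made in $\mathcal C$. By (7) again, the clique makes at most $4f(T)/\Delta_i^2+|\mathcal C|$ such choices, where the last term covers its final time step. Summing over cliques and adding the irregular choices shows that option $i$ is chosen at most $\kappa_i$ times in expectation. This proves the regret bound, and the same argument applies under full communication.

Let $F$ be the total number of suboptimal choices by time $T$. An agent broadcasts option $i^*$ only if
$$N_{i^*}^k<100\max_{j\ne i^*}N_j^k\le100(F+1).$$
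Each clique $\mathcal C$ therefore broadcasts $i^*$ at most $100(F+1)+|\mathcal C|$ times. Hence
$$L(T)\le F+100\chi(F+1)+K\le101\chi F+101K.$$
Taking expectations completes the proof. ∎
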